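# On the Limits of Enumerating Projected CSP Solutions: Subgraph-Closed Classes and Logarithmic Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greco and Scarcello proved that CSP solutions, projected to arbitrary output variables, can be enumerated with polynomial delay only if the left-hand structures have bounded treewidth. Their theorem assumes FPT ≠ W[1] and concerns recursively enumerable classes of bounded arity that are closed under minors. We determine what remains of it when the closure assumption is weakened and the others are kept. Closure under topological minors still forces bounded treewidth. Closure under subgraphs forces treewidth $O(\log n)$ on structures with $n$ variables. This is tight: we construct a subgraph-closed class of planar structures that reaches treewidth $\Omega(\log n)$ and admits polynomial delay for every set of output variables. Both necessary conditions follow from tractability with three output variables, and neither follows with two. The main ingredient is a grid theorem with control on lengths. For every planar graph $H$ of maximum degree three and every $\varepsilon>0$, an $n$-vertex graph either has treewidth $O(\log n)$ or contains a subdivision of $H$ whose paths have equal lengths up to a factor $1+\varepsilon$.

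## 1 Introduction

### 1.1 Constraint Satisfaction and Structural Restrictions

A constraint satisfaction instance is a pair $(\mathbb A,\mathbb B)$ of finite relational structures, and its solutions are the homomorphisms from $\mathbb A$ to $\mathbb B$. A structural restriction confines $\mathbb A$ to a class $\mathbf A$ and leaves $\mathbb B$ free. For recursively enumerable classes of bounded arity, and under standard assumptions of parameterized complexity, two tasks are fully understood. Deciding whether a solution exists is tractable exactly when the cores of the structures in $\mathbf A$ have bounded treewidth [11]. Counting solutions is tractable exactly when the structures themselves do [5].

Enumeration is less well understood. Here a set $O$ of output variables is also given, and the restrictions of the solutions to $O$ must be listed with polynomial delay (WPD). Bounded treewidth suffices [3], and Greco and Scarcello extended this algorithmic result to tree projections [9]. They also proved that bounded treewidth is necessary for arbitrary $O$, under the assumptions above, when $\mathbf A$ is closed under minors. They record the general case as open in [10]. Berkholz and Vinall-Smeeth later showed that, at bounded arity, bounded treewidth is necessary for polynomial-size factorized representations of all solutions [1]. Their theorem needs no closure assumption, but does not constrain general enumeration algorithms.

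### 1.2 Closure Assumptions

Some assumption on the class is needed. Cliques with a loop at every vertex have the largest possible treewidth, and they are tractable for every $O$, because every homomorphism from a nonempty subclique extends to the whole clique (the example appears, without projections, in [3]). This class is closed under induced substructures. Three questions arise between this example and the theorem of [9].

(*Are contractions needed?*) The proof in [9] finds a grid in the class and makes it rigid by fixing its corners. Deletions alone only produce a subdivided wall, whose rigidity depends on the lengths of its paths.

(*How large can the treewidth be?*) If deletions do not force bounded treewidth, they may still restrict its growth.

(*How many output variables are needed?*) The proof in [9] uses four.

### 1.3 Contribution

*Enumeration over arbitrary output variables.* Items (2) and (3) assume FPT ≠ W[1] and concern recursively enumerable classes of bounded arity.

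**(1)** We construct a class of binary structures, closed under substructures, that is tractable WPD for all output sets and reaches treewidth $\Omega(\log|A|)$. Its Gaifman graphs are planar, bipartite, and of maximum degree three (Theorems 14 and 15).

**(2)** We show that no subgraph-closed class does asymptotically better. Tractability with three output variables forces treewidth $O(\log |A|)$ (Theorem 18).

**(3)** We extend the dichotomy of [9] to classes closed under topological minors, with three output variables (Theorem 18). With two output variables there is no restriction on treewidth, even for minor-closed classes (Proposition 16).

Items (1) and (2) determine the largest possible growth of treewidth. They do not characterize the tractable subgraph-closed classes, since slow growth is not sufficient for tractability (Section 5).

*Uniform subdivisions.*

**(4)** Fix a planar graph $H$ of maximum degree three and $\varepsilon>0$. We prove that a graph with no subdivision of $H$ whose paths have equal lengths up to a factor $1+\varepsilon$ has treewidth $O(\log\lambda)$, where $\lambda$ is the length of its longest cycle (Theorem 12).

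Most of the paper is devoted to (4), which to our knowledge is new. Without the excluded subdivision, the treewidth is only bounded by $\lambda-1$ [2]. Thomassen showed that large treewidth gives control on the path lengths modulo a fixed integer [20]. Liu and Montgomery showed that large average degree gives clique subdivisions with exactly equal lengths [13], but this says nothing about sparse graphs such as walls.

## 2 Preliminaries: Structures, Graphs, and Walls

We follow the notation of [9]. The structures $\mathbb A,\mathbb B$ have universes $A,B$. An ECSP instance $(\mathbb A,\mathbb B,O)$, with $O\subseteq A$, asks for the set $\mathbb A^{\mathbb B}[O]$ of restrictions to $O$ of homomorphisms from $\mathbb A$ to $\mathbb B$. An algorithm runs WPD if it lists this set without repetition, taking polynomial time before, between, and after its outputs. A *core* of $\mathbb A$ is a minimal substructure to which $\mathbb A$ has a homomorphism. A variable $x$ is *domain restricted* if a distinguished unary relation of $\mathbb A$ equals $\{x\}$.

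The *Gaifman graph* of $\mathbb A$ joins distinct variables occurring in a common tuple, and $\mathrm{tw}(\mathbb A)$ is its treewidth. A class is *closed under subgraphs* if every nonempty subgraph of the Gaifman graph of a member is, up to isomorphism, the Gaifman graph of a member. Closure under minors and under topological minors is defined likewise; this is the form in which minor closure is used in [9]. For arity at most two, closure under substructures implies closure under subgraphs.

For a graph $G$, we write $\|G\|$ for its number of edges and $\lambda(G)$ for the length of its longest cycle, with $\lambda(G)=2$ for forests. Logarithms are to base 2. For a vertex set $U$, let $N(U)$ be the set of its neighbours outside $U$, and let $N[U]=U\cup N(U)$. Disjoint means vertex-disjoint, and *subcubic* means of maximum degree at most three. In a subdivision of a graph, the original vertices are the *branch vertices* and the paths replacing the edges are the *threads*.

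A *$K_h$-model* consists of $h$ disjoint, connected, pairwise adjacent vertex sets, called *branch sets*. A *bramble* is a family of connected vertex sets that pairwise *touch*, that is, intersect or are adjacent. Its *order* is the least size of a set meeting all its members.

For $w\ge2$, the *wall* $W_w$ is obtained from the $w\times 2w$ grid by keeping the vertical edge $(i,j)(i+1,j)$ only when $i+j$ is even, and then deleting the vertices of degree one. It is planar, subcubic and 2-connected. It has at most $3w^2$ edges and treewidth at least $w$.

**Proposition 1.** *The following are known.*

*(a) [11] Assume FPT ≠ W[1]. If the decision CSP is solvable in polynomial time for a recursively enumerable bounded-arity class of left-hand structures, then their cores have bounded treewidth.*

*(b) [18] The largest order of a bramble in $G$ is $\mathrm{tw}(G)+1$.*

*(c) [15] For every planar subcubic $H$, the graphs containing no subdivision of $H$ have bounded treewidth.*

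*(d) [6] For every $h$ there is $\gamma_h$ such that every graph with no $K_h$-model and treewidth at least $\gamma_h w$ contains a subdivision of $W_w$.*

*(e) [19] A permutation avoiding the patterns 2143 and 3412 is the union of an increasing and a decreasing subsequence.*

## 3 Treewidth, Long Cycles, and Uniform Subdivisions

**Definition 2.** A subdivision is *$\varepsilon$-uniform* if, for some $L>0$, all its threads have length in $[L,(1+\varepsilon)L]$. □

Throughout this section, fix a planar subcubic graph $H$ with at least one edge, and $\varepsilon\in(0,1]$. A *constant* depends only on $H$ and $\varepsilon$. Call a graph *uneven* if none of its subgraphs is an $\varepsilon$-uniform subdivision of $H$.

We first show that the walls in an uneven graph have logarithmic order, which settles graphs without a large clique model. In the presence of a large clique model, we show that deleting a constant number of vertices halves the length of the longest cycle in the block that carries the model.

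### 3.1 Uniform Subdivisions in Walls

**Fact 3.** *There are constants $m,s\ge1$ such that the grid with $2m$ rows and $m$ columns contains a subdivision of $H$ in which every thread uses exactly $s$ edges between rows $m$ and $m+1$.*

*Proof.* Take a polygonal plane drawing of $H$ and a simple arc that avoids the vertices and crosses every edge. The boundary of a thin strip around the arc is a simple closed curve crossing every edge a positive even number of times. A local change of an edge turns one crossing into three, so all these numbers can be made equal. Send the curve to a horizontal line by a homeomorphism of the sphere. Since $H$ is subcubic, the drawing can then be redrawn on a fine grid, with the line running between the two middle rows. ◁

We use meshes, as in [12]. An $a\times b$ *mesh*, with $a,b\ge2$, is the union of $a$ disjoint paths (*rows*) and $b$ disjoint paths (*columns*), together called *lines*. Each row meets each column in a nonempty path, their *crossing*. The crossings occur in their natural order on every line, and every line begins and ends with one. A subdivision of $W_w$ is a $w\times w$ mesh. A *submesh* is obtained by dropping lines and trimming each remaining line to run from its first to its last remaining crossing.

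Contracting the crossings gives a subdivided $a\times b$ grid. Thus a subcubic subgraph of that grid *lifts* to a subdivision of itself in the mesh: take the paths corresponding to its edges and, in each crossing, the shortest subpath joining their ends.

**Lemma 4.** *There is a constant $c_1\ge2$ with the following property. If all threads of a subdivision of $W_w$ have length in $[d,\lambda]$, where $d>0$, and $w\ge c_1\log(2\lambda/d)$, then this subdivision is not uneven.*

*Proof.* Take $m,s$ from Fact 3, and put $\theta=\varepsilon/(24m^2)$ and $\eta=\theta/4$. Among all submeshes choose $M$, with $a$ rows and $b$ columns, minimizing $\|M\|(1-\eta)^{a+b}$. Put $e=\|M\|$. Since $M$ contains a cycle, $e\ge d$. Comparison with the whole wall gives
$$2w-a-b\le \eta^{-1}\ln(3w^2\lambda/d).$$
For large $c_1$ it follows that $a,b\ge w/2\ge 2m+4+1/\theta$. By minimality,
$$\text{dropping } j \text{ lines of } M \text{ loses at most } j\eta e \text{ edges,}\tag{1}$$
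provided that two rows and two columns remain.

Call a line *light* if it has at most $\theta e$ edges. Fewer than $1/\theta$ rows and fewer than $1/\theta$ columns are not light. By (1), dropping them leaves at least $e/2$ edges. By symmetry, assume that the light columns have at least $e/4$ edges in total.

Let $K$ be the set of edges lost by dropping the first $m+1$ and the last $m+1$ rows of $M$. By (1), $|K|\le m\theta e$. The *weight* of a column is its number of edges outside $K$. The light columns have total weight at least
$$e/4-m\theta e\ \ge\ m\left(\frac{e}{8m}+2\theta e\right).$$
Scanning them from left to right, we can therefore form $m$ consecutive groups, each with an odd number of columns and with weight between $e/(8m)$ and $e/(8m)+2\theta e$.

In the $a\times b$ grid, each group defines a *snake*. It starts in row $m$ on the first column of the group. It runs alternately down and up the columns of the group, changing columns along rows $a-m$ and $m+1$. It ends in row $a-m+1$ on the last column of the group. The $m$ snakes are disjoint.

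Place the upper half of the subdivision from Fact 3 on the first $m$ rows, using the first columns of the groups. Place the lower half on the last $m$ rows, using the last columns of the groups. Replace its middle edges by the snakes, and lift the result to $M$.

The edges outside $K$ of any thread are exactly those of $s$ groups. Its length therefore lies between $se/(8m)$ and $se/(8m)+2s\theta e+m\theta e$. The ratio of these bounds is at most $1+24m^2\theta=1+\varepsilon$. ◁

### 3.2 Clique Models and Handles

**Definition 5.** A graph has *$m$ handles of length $d>0$* if it contains $m$ disjoint paths of length at least $d$ and a clique model with one branch set $C_x$ for each end $x$ of these paths, such that $C_x$ meets their union exactly in $x$. □

**Corollary 6.** *Put $c_2=12c_1^2$, and let $0<d\le\lambda(G)$. If $G$ has at least $c_2\log^2(2\lambda(G)/d)$ handles of length $d$, then $G$ is not uneven.*

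*Proof.* Let $w=\lceil c_1\log(2\lambda(G)/d)\rceil$, and assign a different handle to each edge of $W_w$. For each vertex of $W_w$, join the two or three corresponding ends by a minimal tree in the union of their branch sets. This gives a subdivision of $W_w$ in which every thread contains a handle and lies on a cycle. Apply Lemma 4. ◁

The next lemma is a variant of the linking theorem of Robertson and Seymour [17, Section 5]. We include their inductive argument, because we need the original branch sets to survive intact.

**Lemma 7.** *Let $X$ be a set of $k$ vertices of $G$, and let $D_1,\dots,D_{2k}$ be a clique model. Suppose that $|N(U)|\ge k$ for every $U\subseteq V(G)\setminus X$ containing some $D_i$. Then there are disjoint connected sets $C_x\ni x$, for $x\in X$, each containing some $D_i$.*

*Proof.* Call such sets $U$ *admissible*, and call $D_i$ *free* if it avoids $X$. For the induction on $|V(G)|$, we weaken the requirement on the disjoint nonempty sets $D_i$. A free set must be connected and adjacent to all the others, and every component of a non-free set must meet $X$. We find sets $C_x$ that each contain a free set.

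Suppose first that some admissible $U$ has $|N(U)|=k$ and $N[U]\ne V(G)$. The hypotheses hold for $G[N[U]]$, the set $N(U)$, and the sets $D_i\cap N[U]$. The new free sets are the old free sets inside $U$. Apply induction there. By Menger's theorem, $G-U$ has $k$ disjoint paths from $X$ to $N(U)$, since a smaller separator would contain the neighbourhood of an admissible set. Adding these paths finishes this case.

Otherwise, every admissible $U$ with $|N(U)|=k$ has $N(U)=X$. Suppose that some edge $uv$, with $v\notin X$, does not join two different sets $D_i$. Contract it, and let the new vertex inherit the memberships of $u$ and $v$. An admissible set with fewer than $k$ neighbours in the new graph would give one in $G$ with exactly $k$ neighbours, including $v$. This is impossible, so induction applies, and we undo the contraction.

If there is no such edge, the free sets are single vertices forming a clique $Y$, with $|Y|\ge k$ and $N(Y)\subseteq X$. If some $X_0\subseteq X$ had fewer than $|X_0|$ neighbours in $Y$, then $Y\setminus N(X_0)$ would be admissible with fewer than $k$ neighbours. So Hall's theorem matches $X$ into $Y$. ◁

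We next turn one long path into many long paths with prescribed ends. The difficulty is that the connecting paths may cross the long path any number of times.

Let $P$ be a path and $F$ a subgraph. A *rung* is a subpath of $P$ of positive length whose ends lie in $F$ and which has no edge or internal vertex in $F$. Colour the rungs alternately with two colours along $P$, so that rungs of one colour are disjoint. Suppose that disjoint rungs join two disjoint paths of $F$ and occur on them in the same order, or in opposite orders. They then define a *zigzag*: a path that crosses them one after another, moving alternately along the two paths in between.

The proof below orders the rungs of a minimal system of disjoint paths. Orderings of this kind are used in [7,4].

**Lemma 8.** *Let $m\ge1$ and $n=6000m^3$. Let $P$ be a path from $p_1$ to $p_n$ that visits distinct vertices $p_1,\dots,p_n$ in order, with consecutive ones at distance between $g/3$ and $g$ along $P$. Suppose that $n$ disjoint paths join a set $S$ of $n$ vertices outside $P$ to $\{p_1,\dots,p_n\}$. Then their union with $P$ contains $m$ disjoint paths with both ends in $S$, each of length at least $d=g/(2n^2)$.*

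*Proof.* In this union, choose $n$ disjoint paths from $S$ to $\{p_1,\dots,p_n\}$ with the fewest edges outside $P$. Call them *rails*, orient them away from $S$, and consider the rungs of $P$ with respect to their union. Every edge of $P$ is on a rail or on a rung. A subpath of $P$ with no $p_j$ in its interior has length at most $g$; this applies in particular to rungs.

For rungs $\rho,\sigma$, write $\rho\to\sigma$ if an end of $\rho$ strictly precedes an end of $\sigma$ on some rail. We claim that this relation has no cycle, including loops.

Take a shortest cycle $\rho_1\to\dots\to\rho_r\to\rho_1$, where the end $u_i$ of $\rho_i$ precedes the end $v_{i+1}$ of $\rho_{i+1}$ on the rail $R_i$. The $R_i$ are distinct. Indeed, if $R_i=R_j$ with $i\neq j$ and $u_i$ is not after $u_j$, then $\rho_i\to\rho_{j+1}$ shortens the cycle. The rungs $\rho_i$ and the segments $R_i[u_i,v_{i+1}]$ thus form a cycle of the graph, so some segment has an edge outside $P$. Now follow each $R_i$ up to $u_i$, cross $\rho_i$, and continue along $R_{i-1}$ from $v_i$. These new rails have fewer edges outside $P$, a contradiction.

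Hence every rung joins two different rails, and disjoint rungs between two rails occur in the same order on both. Define the *load* of a rail as the number of edges of $P$ lying on it or on a rung with an end on it.

*Case 1: every load is less than $81m^2g$.* A *ray* is a path of length at least $d$ that starts in $S$, runs on one or two rails (its *support*) and on rungs between them, and finishes with a rung to a rail outside its support (its *target*). We construct $12m$ rays with disjoint supports.

Set aside the rails ending at $p_1$ and $p_n$, and the supports already used. These are at most $24m$ rails, of total load less than $1944m^3g$. Since $\|P\|\ge1999m^3g$, at least $g$ edges of $P$ lie on the remaining rails or on rungs between them. So some two remaining rails $Q,Q'$, together with the rungs between them, carry at least $2g/n^2=4d$ edges.

The last vertex of $Q$ is internal to $P$, so some rung ends there. Choose one as the *final rung* of $Q$, and do the same for $Q'$. If either rail followed by its final rung has length at least $d$, it is a ray.

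Otherwise, the rungs between $Q$ and $Q'$ have total length at least $2d$, and those of one colour have total length at least $d$. The final rungs cannot both join $Q$ and $Q'$. If they did, then by acyclicity one of them would join the last vertices of the two rails, and its length would be at least $g/3\ge d$. Say that the final rung of $Q$ leads to a third rail. Start from $S$ on $Q$ or $Q'$, whichever makes the zigzag through the chosen colour finish on $Q$. Then continue along $Q$ and its final rung. This is a ray.

The target of a ray lies in the support of at most one other ray. A loopless digraph of out-degree at most one is 3-colourable, so we can keep $4m$ rays whose targets avoid all their supports. These rays are disjoint, except that two may share their last vertex. Keep $2m$ disjoint ones. On each target rail, join the first arriving ray to $S$ along the rail, and join the subsequent ones in consecutive pairs. This gives at least $m$ paths as required.

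*Case 2: some rail $Q$ has load at least $81m^2g$.* Order the rungs linearly, extending $\to$. Insert the edges of each rail in their natural order, so that a rung ending at a vertex $v$ comes after the rail edges before $v$ and before the rail edges after $v$. Each item of this list contributes at most $g$ to the load of $Q$. We can therefore cut off $3m$ consecutive intervals of the list, called *windows*, each contributing between $26mg$ and $27mg$.

A window determines a *segment* of each rail: the path formed by its edges in the window or, if there are none, the single vertex reached so far. The ends of the segments are the *front* vertices of the window. The internal vertices of its segments and rungs are its *inner* vertices. All items containing an inner vertex belong to that window, and no $p_j$ is inner.

During the construction some rails are *dead* and the others *live*. Initially only $Q$ is dead, and at most $4m$ rails will ever be dead. At any time, each window has the following two properties.

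*(i) It contains a path, called a connector, from an inner vertex of $Q$ to a live rail, whose internal vertices are inner and lie neither on $Q$ nor on live rails.*

Partition the edges of $P$ in the window into maximal subpaths whose internal vertices are inner and not on live rails. Each has length at most $g$, and each of its ends is a front vertex or lies on a live rail. At most $16m$ of them end at a front vertex of a dead rail. Since $16mg<26mg$, some other subpath contributes to the load of $Q$. No rung has been cut, so this subpath meets $Q$. Both its ends are on live rails, and its part from its last vertex on $Q$ is a connector.

*(ii) It contains a rung of length at least $d$ from $Q$ to a live rail, or a detour.* Here a *detour* is a path of length at least $d$ between two vertices of the segment of $Q$. It must meet $Q$ only between its ends, otherwise use only inner vertices, and meet at most one other rail.

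Suppose that neither exists. Then the segment of $Q$ has length less than $d$. For another rail $Q'$, let $x$ be the total length and $y$ the largest length of the window's rungs between $Q$ and $Q'$. Discard the at most four ending at front vertices of $Q'$, keep the heavier colour, and discard one more if their number is odd. What remains has total length at least $x/2-3y$. Its zigzag is not a detour, so $x<2d+6y$. We have $y<d$ for live $Q'$ and $y\le g$ for dead $Q'$. The window therefore contributes at most $8nd+24mg<26mg$, a contradiction.

Now perform $m$ rounds, each using the next three windows. In the first window take a connector to a live rail $R$, and kill $R$. Apply (ii) in the second. If it gives a rung to a live rail $R'$, kill $R'$. If it gives a detour, kill the other rail that the detour meets, if any; then take a connector in the third window to a live rail $R'$, and kill $R'$.

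The path of this round runs from $S$ along $R$ and the first connector to $Q$. It continues along $Q$, taking the detour if there is one. It then crosses to $R'$ and returns along $R'$ to $S$. Its length is at least $d$.

It remains to check that there are no unintended intersections, within a round or between rounds. Different rounds use disjoint stretches of $Q$, and different windows have disjoint sets of inner vertices. The initial part used of $R$ or $R'$ avoids everything chosen earlier, because that rail was still live. It avoids everything chosen later, because the rail is then dead and this part contains no inner vertex of a later window. ◁

### 3.3 Regions and Long Cycles

In this subsection, $G$ is an uneven graph with a fixed $K_h$-model, and $\lambda=\lambda(G)\ge h$. We use a simple form of the tangle of a clique model [16].

A *region* is a vertex set $U$ containing a branch set. Its *order* is $\mathrm{ord}(U)=|N(U)|$. A region contains every branch set that avoids its neighbourhood. Orders satisfy
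$$\mathrm{ord}(U\cap Y)+\mathrm{ord}(U\cup Y)\le \mathrm{ord}(U)+\mathrm{ord}(Y).\tag{2}$$
The regions that we intersect will have orders bounded by constants, and $h$ is chosen last, larger than all these bounds require. Their intersections are then regions, and they remain regions after the deletion of a bounded number of vertices.

A region is *tight* if all its proper subregions have larger order. A *kernel* of a region is an inclusion-minimal one among its subregions of least order. Kernels are tight.

**Fact 9.** *Let $U$ be a tight region of order at most $h/3$.*

*(a) For each region $U'\subseteq U$, there are $\mathrm{ord}(U)$ disjoint paths from $N(U)$ to $N(U')$ whose vertices after the first lie in $U\setminus U'$.*

*(b) There is a clique model with branch sets $C_x$, for $x\in N(U)$, such that $x\in C_x\subseteq U\cup\{x\}$.*

*Proof.* For (a), apply Menger's theorem in $G[N[U]]-U'$. A smaller separator would contain the neighbourhood of a subregion of $U$. For (b), apply Lemma 7 in $G[N[U]]$ with $X=N(U)$ and $2|X|$ branch sets inside $U$. ◁

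If $|Z|\le h-3$, exactly one block of $G-Z$ meets all the branch sets that avoid $Z$. We denote it by $\beta(Z)$. It is 2-connected, and its intersections with these branch sets form a clique model.

**Lemma 10.** *There are constants $n,h_0$ and $\delta>0$ with the following property. If $h-|Z|\ge h_0$ and $\lambda(\beta(Z))\ge\lambda/2$, then some cycle of $\beta(Z)$ contains a path of length at least $\delta\lambda$ that is disjoint from a region of order less than $n$.*

*Proof.* Let $n=6000m^3$. Let $J$ be the cubic graph obtained from $K_{2n+2}$ by replacing every vertex with a cycle of length $2n+1$. It is 3-edge-connected and has $t=O(n^2)$ edges. Put $\delta=1/(96nt^3)$. Since $n^2/\delta$ is polynomial in $m$, we can fix $m$ so that
$$m\ge c_2\log^2(2n^2/\delta).\tag{3}$$
Put $h_0=1000nt^3$ and $\ell=\lambda/(16t^3)$.

*Step 1: a long path disjoint from a clique model.* Since $J$ is cubic, $\beta(Z)$ contains a subdivision of $J$ whose branch vertices lie in distinct branch sets. Fix these vertices. A longest cycle of $\beta(Z)$ has a subpath $P_0$ that avoids them and has length at least $\lambda/(3t)$. Among the subdivisions of $J$ in $\beta(Z)$ with these branch vertices, choose $F$ with the fewest edges outside $P_0$.

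We claim that some cycle of $\beta(Z)$ contains a path of length at least $\ell$ whose interior meets $F$ only in the interiors of at most two threads.

The path $P_0$ consists of edges of $F$, rungs, and at most two end pieces internally disjoint from $F$. A thread, rung or end piece of length at least $\ell$ proves the claim, so assume that there is none. The rungs then have total length at least $\lambda/(3t)-(t+2)\ell\ge\lambda/(4t)$. No rung has both ends on one thread, since rerouting the thread through it would save an edge outside $P_0$. So, for some threads $Q,Q'$, the rungs of one colour between them have total length at least $\lambda/(4t^3)=4\ell$.

The orders of these rungs on $Q$ and $Q'$ define a permutation, which we show avoids 2143 (compare the structure of vital linkages in [14]). Suppose that $\sigma_1,\sigma_2,\sigma_3,\sigma_4$ occur in this order on $Q$, and in the order $\sigma_2,\sigma_1,\sigma_4,\sigma_3$ on $Q'$. Reroute $Q$ across $\sigma_1$, along $Q'$, and back across $\sigma_4$. Reroute $Q'$ across $\sigma_2$, along $Q$, and back across $\sigma_3$. The new threads are internally disjoint and keep their ends. The two abandoned segments between $\sigma_1$ and $\sigma_2$ form a cycle with these rungs, so they contain an edge outside $P_0$. This contradicts the choice of $F$. Reversing $Q'$ shows that 3412 is avoided as well.

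By Proposition 1(e), a monotone family of these rungs has total length at least $2\ell$. Discard one if their number is odd. The resulting zigzag from $Q$ to $Q$ has length at least $\ell$. It lies on a cycle of $\beta(Z)$, because $F$ has a cycle through $Q$ avoiding the interior of $Q'$. This proves the claim.

Let $P$ be the interior of the path given by the claim, so that $\|P\|\ge\ell/2$. For each of the two exceptional threads, discard one of the $2n+2$ cycles used to build $J$ that is incident with it. The rest of $F$ contains a clique model $F_1,\dots,F_{2n}$ disjoint from $P$, where each $F_i$ contains a branch vertex.

*Step 2: well-connected vertices on $P$.* Put $g=3\lfloor\|P\|/(2n)\rfloor$, so that $g/3\ge\delta\lambda$. Take $2n-1$ consecutive subpaths of $P$ of length $g/3$, and let $I_1,\dots,I_n$ be those in odd positions. If some $I_j$ is disjoint from a region of order less than $n$, we are done. Assume otherwise.

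We choose $p_j\in I_j$ successively so that every region avoiding $p_1,\dots,p_j$ has order at least $j$. Let $U$ be a kernel of $V(G)\setminus\{p_1,\dots,p_{j-1}\}$. Its order is $j-1$, so we can choose $p_j\in I_j\cap U$. Suppose that a region $Y$ of order less than $j$ avoids $p_1,\dots,p_j$. Then $\mathrm{ord}(U\cup Y)\ge j-1$, and (2) gives $\mathrm{ord}(U\cap Y)\le j-1$. This contradicts the tightness of $U$.

*Step 3: handles.* Lemma 7 applies to $X=\{p_1,\dots,p_n\}$ and the model $F_1,\dots,F_{2n}$. To see this, suppose that a set $U$ avoids $X$, contains some $F_i$, and has fewer than $n$ neighbours. Associate with each $F_i$ the original branch set containing one of its branch vertices; these $2n$ sets are distinct. For some $i$, neither $F_i$ nor its associated set meets $N(U)$. Both then lie in $U$, so $U$ is a region, contrary to Step 2.

In each set $C_x$ given by Lemma 7, take a shortest path from $x$ to a set $F_i\subseteq C_x$. Let $S$ consist of the last vertices of these paths. Apply Lemma 8 to them and to the part of $P$ between $p_1$ and $p_n$. The resulting paths meet the chosen sets $F_i$ only in their ends. They are $m$ handles of length $g/(2n^2)\ge\delta\lambda/n^2$. By (3) and Corollary 6, $G$ is not uneven, a contradiction. ◁

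**Lemma 11.** *There is a constant $f$ such that, if $h$ is a sufficiently large constant, then some set $Z$ of at most $f$ vertices satisfies $\lambda(\beta(Z))<\lambda/2$.*

*Proof.* Take $n,\delta$ from Lemma 10, and put $k=\lceil c_2\log^2(4/\delta)\rceil$. Define $r_0=0$, $r_{j+1}=2^nr_j+n$, and $f=r_k$. Suppose that there is no such $Z$.

For $j=0,\dots,k$ we construct a tight region $U$ of order at most $r_j$, together with $j$ disjoint paths in $G-U$, each of length at least $\delta\lambda/2$ and with both ends in $N(U)$. For $j=k$, Fact 9(b) turns these paths into handles, contradicting Corollary 6. For $j=0$, take a kernel of $V(G)$.

Given $U$ for some $j<k$, put $U_0=U$ and define $U_1,\dots,U_n$ as follows. For each $z\in N(U_i)$ choose a neighbour $z'\in U_i$, and let $U_{i+1}$ be a kernel of $U_i$ minus the chosen vertices. The order at most doubles in each step, so $Z=N(U_n)$ has at most $f$ vertices. The block $\beta(Z)$ lies in $U_n$. By Lemma 10, some cycle $C$ of $\beta(Z)$ contains a path $P$ of length at least $\delta\lambda$ that avoids a region $Y$ of order less than $n$.

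Let $Y_i$ be a kernel of $U_i\setminus V(P)$, and put $e_i=\mathrm{ord}(Y_i)-\mathrm{ord}(U_i)$. Tightness gives $e_i\ge1$, and comparison with $U_i\cap Y$ gives $e_i<n$. So $e_{i+1}\ge e_i$ for some $i<n$. We claim that, for this $i$,
$$N(U_i)\subseteq N(Y_i).\tag{4}$$
Otherwise some chosen vertex $z'$ lies in neither $Y_i$ nor $U_{i+1}$, and $Y_i\cup U_{i+1}$ is a proper subregion of $U_i$. Tightness and (2) then give
$$\mathrm{ord}(Y_{i+1})\le\mathrm{ord}(Y_i\cap U_{i+1})<\mathrm{ord}(Y_i)+\mathrm{ord}(U_{i+1})-\mathrm{ord}(U_i),$$
that is, $e_{i+1}<e_i$.

The next region is $Y_i$, whose order is at most $r_{j+1}$. By Fact 9(a), the $j$ old paths extend to disjoint paths in $G-U_i$ with ends in $N(U_i)$. By (4), these ends are in $N(Y_i)$.

We find the new path in $\beta(Z)-Y_i$, which lies inside $U_i$ and so avoids the old paths. If $C$ meets $Y_i$, take the component of $C-Y_i$ containing $P$. Otherwise, note that $\beta(Z)$ is 2-connected and has at least two vertices in $Y_i$, as $h$ is large. It therefore contains two disjoint paths from $C$ to $Y_i$, with no internal vertices in either. Delete their last vertices and join them by the longer arc of $C$. In both cases the path has its ends in $N(Y_i)$ and length at least $\delta\lambda/2$. ◁

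### 3.4 The Logarithmic Bound

**Theorem 12.** *For every planar subcubic graph $H$ and every $\varepsilon>0$ there is $c$ such that every graph $G$ containing no $\varepsilon$-uniform subdivision of $H$ satisfies $\mathrm{tw}(G)\le c\log\lambda(G)$.*

*Proof.* We may assume that $\varepsilon\le 1$ and that $H$ has an edge. Fix $f$ and $h$ as in Lemma 11, with $h$ large in terms of $f$. Put $c=\max\{f,\gamma_h(2c_1+1)\}$, and let $G$ be a counterexample that is minimal under taking subgraphs. Every proper subgraph $G'$ satisfies $\mathrm{tw}(G')\le c\log\lambda(G')<\mathrm{tw}(G)$.

If $G$ has no $K_h$-model, Proposition 1(d) gives a subdivision of $W_w$ with $w=\lceil c_1\log(2\lambda(G))\rceil$. Its threads have length in $[1,\lambda(G)]$, contrary to Lemma 4. So fix a $K_h$-model, and a bramble $\mathcal B$ of order $\mathrm{tw}(G)+1$.

We claim that every member of $\mathcal B$ meets $N[U]$ whenever $U$ is a region of order at most $f+1$. Suppose that some member avoids $N[U]$. Passing to a kernel, we may assume that $U$ is tight. Form $G'$ from $G-U$ by adding a spanning tree of each set $C_x$ from Fact 9(b), and one edge between each two of these sets. The part of $G'$ inside $U$ is a forest plus at most $(f+1)^2$ edges, whereas $G[U]$ has a $K_{h-f-1}$-model. Hence $G'$ is a proper subgraph of $G$.

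The graph $G^+$ obtained from $G-U$ by making $N(U)$ a clique is a minor of $G'$. Every member of $\mathcal B$ touches the member avoiding $N[U]$, so it has a vertex outside $U$. Consequently, every member meeting $U$ also meets $N(U)$. The sets $Y\setminus U$, for $Y\in\mathcal B$, thus form a bramble in $G^+$ of order at least $\mathrm{tw}(G)+1$. So $\mathrm{tw}(G')\ge\mathrm{tw}(G)$, a contradiction that proves the claim.

Take $Z$ from Lemma 11 and put $\beta=\beta(Z)$. Each component $K$ of $G-Z-V(\beta)$ has at most one neighbour in $\beta$. Hence $U=V(G)\setminus N[K]$ is a region of order at most $f+1$, and $K$ avoids $N[U]$. By the claim, no member of $\mathcal B$ lies in $K$.

All members avoiding $Z$ therefore meet $\beta$. Since each $K$ has at most one neighbour in $\beta$, their intersections with $\beta$ are connected and pairwise touch. A set meeting all these intersections, together with $Z$, meets every member of $\mathcal B$. Thus
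$$\mathrm{tw}(G)\le\mathrm{tw}(\beta)+f\le c\log(\lambda(G)/2)+f\le c\log\lambda(G),$$
a contradiction. ◁

## 4 Enumerating Solutions beyond Bounded Treewidth

We now construct the tractable class. Its path lengths are so far from uniform that every cycle of unassigned variables can be folded away.

**Definition 13.** A graph is *lopsided* if every cycle $C$ contains a path of length at least $\|C\|/2$ whose internal vertices have degree two in the graph. Let $\mathbf L$ be the class of structures with one binary relation such that no variable occurs both as a first and as a second component, and the Gaifman graph is lopsided. □

Thus the members of $\mathbf L$ are lopsided bipartite graphs with all edges directed from one side to the other. The class is decidable and closed under substructures.

**Theorem 14.** *ECSP instances $(\mathbb A,\mathbb B,O)$ with $\mathbb A\in\mathbf L$, and with $\mathbb B$ and $O$ arbitrary, are solvable WPD and in polynomial space. Each output can be certified by a full solution.*

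*Proof.* We first decide in polynomial time whether a given map from a set $X\subseteq A$ to $B$ extends to a solution.

Suppose that the Gaifman graph has a cycle $C$ avoiding $X$. Let $P$ be a path in $C$ as in Definition 13, and let $P'$ be the other arc of $C$. Then $\|P'\|\le\|P\|$, and the two lengths have the same parity. Map $P$ onto the walk that follows $P'$ and then goes back and forth on its last edge, and fix all other variables. This map preserves the two sides. It is therefore a retraction onto the substructure obtained by deleting the interior of $P$, which is nonempty. It fixes $X$, so it preserves extendability.

After at most $|A|$ such steps, the variables outside $X$ induce a forest. Dynamic programming then decides extendability and finds an extension, which we compose with the retractions.

Now assign the variables of $O$ one at a time in a depth-first search, keeping only extendable assignments. Every node visited leads to an output, so the delay is polynomial. ◁

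**Theorem 15.** *The members of $\mathbf L$ with planar subcubic Gaifman graph form a decidable class closed under substructures. For every sufficiently large $n$, this class has a member with $n$ variables and treewidth at least $\lfloor(\log n-1)/32\rfloor$.*

*Proof.* Only the second statement needs proof, and we use nested dissection [8]. A single vertex has *height* $0$. A connected graph has height at most $j$ if it is a single vertex, or if deleting some edge leaves components of height at most $j-1$.

We claim that a connected graph of height at most $j$ has a subdivision with at most $2\cdot4^j$ edges, in which all threads are even and every cycle has at least half its length in one thread. Subdivide the at most two components inductively, using at most $4^j$ edges in total, and give the deleted edge length $4^j$. This proves the claim.

A connected subgraph of the $2^i\times2^i$ grid has height at most $2^{i+2}$. Indeed, delete the at most $2^{i+1}$ edges crossing the two middle lines, one at a time, and recurse in the quadrants. So $W_w$ has height at most $16w$.

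Hence $W_w$ has a bipartite lopsided subdivision with at most $2^{32w+1}$ vertices, and its treewidth is at least $w$. Direct its edges from one side to the other, and add isolated variables to reach $n$. ◁

With fewer than three output variables, no restriction on lengths is needed. The next observation is the standard fact that a graph with all loops retracts onto each of its shortest paths.

**Proposition 16.** *The class of all symmetric graphs with a loop at every vertex is closed under minors, and its ECSP instances with $|O|\le2$ are solvable in polynomial time.*

*Proof.* Every graph is the Gaifman graph of a member. Let $O\subseteq\{x,y\}$. If there is a shortest path $v_0\dots v_r$ from $x$ to $y$, map each vertex $v$ to $v_{\min(\mathrm{dist}(x,v),r)}$. Otherwise map the component of $x$ to $x$, and everything else to $y$. Either map is a retraction that fixes $O$, onto a structure of treewidth at most one. ◁

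## 5 Tight Bounds for Enumerating Solutions over Arbitrary Output Variables

The gadget of [9] is a grid with four domain restricted corners, which is a core. We replace it with a triangle of the hexagonal lattice. Its uniform subdivisions need not be cores, but fixing three corners prevents any vertex from moving far.

Let $T_q$ have as vertices the triples of nonnegative integers with sum $q$ or $q-1$. Two triples are adjacent if they differ by a unit vector. This graph is a piece of the hexagonal lattice, so it is planar and subcubic. Its *corners* are $o_1=(q,0,0)$, $o_2=(0,q,0)$ and $o_3=(0,0,q)$.

**Lemma 17.** *Let the Gaifman graph $G$ of $\mathbb A$ be a $\frac1{2q}$-uniform subdivision of $T_q$, and let the three corners be domain restricted. Then every core of $\mathbb A$ has treewidth at least $\lfloor q/22\rfloor$.*

*Proof.* In $T_q$, the distance from $x$ to $o_i$ equals their $\ell_1$-distance, since we can alternately lower another coordinate and raise the $i$-th. It is therefore $2(q-x_i)$ or $2(q-x_i)-1$, and in particular at most $2q$.

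Let the threads have length in $[L,(1+\frac1{2q})L]$. For a vertex $v$ of $G$, let $\pi(v)$ be $v$ if it is a branch vertex, and an end of its thread otherwise. Then $\mathrm{dist}_G(v,\pi(v))\le2L$, and hence
$$\left|\,\mathrm{dist}_G(o_i,v)/L-2(q-\pi(v)_i)\,\right|\le3.\tag{5}$$

Let $\varphi$ be a homomorphism from $\mathbb A$ to one of its cores. It fixes the corners and does not increase distances in $G$. Put $x=\pi(v)$ and $y=\pi(\varphi(v))$. By (5), $y_i\ge x_i-3$ for all three $i$. Both triples have sum $q$ or $q-1$, so
$$x_i-3\le y_i\le x_i+7.\tag{6}$$

Let $a,b$ range over the $k=\lfloor q/22\rfloor+1$ multiples of 11 in $[0,q/2]$. The triples with first coordinate $a$ induce a path of $T_q$; let $R_a$ be its subdivision in $G$. Define $C_b$ in the same way from the second coordinate.

The sets $\varphi(R_a)$ and $\varphi(C_b)$ are connected in the Gaifman graph of the core, and they share the image of $(a,b,q-a-b)$. By (6), the sets $\varphi(R_a)$ are pairwise disjoint, and so are the sets $\varphi(C_b)$. The unions $\varphi(R_a)\cup\varphi(C_b)$ therefore form a bramble of order at least $k$. Apply Proposition 1(b). ◁

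We can now prove the necessary conditions. The proof shows more generally that, under the hypotheses of the theorem, a class is intractable if its Gaifman graphs include a $\frac1{2q}$-uniform subdivision of $T_q$ for every $q$. Taking very long threads and closing under subgraphs gives intractable classes whose treewidth grows far more slowly than $\log|A|$. So part (a) has no converse, while Theorems 14 and 15 show that its bound is attained.

**Theorem 18.** *Assume FPT ≠ W[1], and let $\mathbf A$ be a recursively enumerable class of structures of bounded arity.*

*(a) Suppose that $\mathbf A$ is closed under subgraphs, and that the ECSP instances with $\mathbb A\in\mathbf A$ and $|O|\le3$ are solvable WPD. Then there is $c$ such that $\mathrm{tw}(\mathbb A)\le c\log|A|$ for every $\mathbb A\in\mathbf A$.*

*(b) Suppose that $\mathbf A$ is closed under topological minors. Then the following are equivalent:*

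1. *$\mathbf A$ has bounded treewidth;*
2. *the ECSP instances with $\mathbb A\in\mathbf A$ and arbitrary $O$ are solvable WPD;*
3. *the ECSP instances with $\mathbb A\in\mathbf A$ and $|O|\le3$ are solvable WPD.*

*Proof.* Suppose that the instances with $|O|\le3$ are solvable WPD. Let $\mathbf A^*$ consist of all structures obtained from a member of $\mathbf A$ by making three variables domain restricted, using three reserved unary symbols. This class is recursively enumerable and has bounded arity.

Its decision problem is solvable in polynomial time. Remove the three added relations, enumerate the at most $|B|^3$ solutions projected to the three variables, and check whether one of them satisfies the removed constraints. By Proposition 1(a), there is $k$ such that all cores of members of $\mathbf A^*$ have treewidth less than $k$. Put $q=22k$. By Lemma 17, no member of $\mathbf A$ has a $\frac1{2q}$-uniform subdivision of $T_q$ as its Gaifman graph.

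For (a), closure under subgraphs shows that no Gaifman graph $G$ of a member contains such a subdivision. Theorem 12 gives $\mathrm{tw}(G)\le c\log\lambda(G)\le c\log|A|$ when $|A|\ge2$. The case $|A|=1$ is trivial.

For (b), the implication $1\Rightarrow2$ is known [3,9], and $2\Rightarrow3$ is immediate. Assume 3. By the above, $T_q$ itself is not the Gaifman graph of a member. By closure under topological minors, no Gaifman graph of a member contains any subdivision of $T_q$. Proposition 1(c) gives 1. ◁

## References

1. C. Berkholz and H. Vinall-Smeeth. A dichotomy for succinct representations of homomorphisms. In *Proc. of ICALP'23*; arXiv:2209.14662.
2. E. Birmelé. Tree-width and circumference of graphs. *J. Graph Theory*, 43, 2003.
3. A. Bulatov, V. Dalmau, M. Grohe, and D. Marx. Enumerating homomorphisms. *J. Comput. Syst. Sci.*, 78, 2012.
4. C. Chekuri and J. Chuzhoy. Degree-3 treewidth sparsifiers. In *Proc. of SODA'15*.
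5. V. Dalmau and P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theoret. Comput. Sci.*, 329, 2004.
6. E. Demaine and M. Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. *Combinatorica*, 28, 2008.
7. R. Diestel, T. Jensen, K. Gorbunov, and C. Thomassen. Highly connected sets and the excluded grid theorem. *J. Combin. Theory Ser. B*, 75, 1999.
8. A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10, 1973.
9. G. Greco and F. Scarcello. On the power of tree projections: Structural tractability of enumerating CSP solutions. arXiv:1005.1567, 2010.
10. G. Greco and F. Scarcello. Tree projections and structural decomposition methods: The power of local consistency and larger islands of tractability. arXiv:1205.3321, 2012.
11. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 54, 2007.
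12. K. Kawarabayashi, R. Thomas, and P. Wollan. A new proof of the flat wall theorem. *J. Combin. Theory Ser. B*, 129, 2018.
13. H. Liu and R. Montgomery. A solution to Erdős and Hajnal's odd cycle problem. *J. Amer. Math. Soc.*, 36, 2023.
14. D. Mayhew, G. Whittle, and S. van Zwam. The structure of graphs with a vital linkage of order 2. *Adv. Appl. Math.*, 48, 2012.
15. N. Robertson and P. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory Ser. B*, 41, 1986.
16. N. Robertson and P. Seymour. Graph minors X: Obstructions to tree-decomposition. *J. Combin. Theory Ser. B*, 52, 1991.
17. N. Robertson and P. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory Ser. B*, 63, 1995.
18. P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 58, 1993.
19. Z. Stankova. Forbidden subsequences. *Discrete Math.*, 132, 1994.
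20. C. Thomassen. On the presence of disjoint subgraphs of a specified type. *J. Graph Theory*, 12, 1988.
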